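# Eliciting Truthful Reports without Penalties: Exact Cost Sharing from Partial Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a repeated game in which players share a cost according to self-reported consumptions, while a center sees only noisy partial signals. Wu et al. obtained complete truthfulness for identical players with Bernoulli signals by charging penalties. They asked about heterogeneous players, fairness, and mechanisms without penalties. We show that penalties can be removed whenever bounded penalties work at all.

Let consumptions be fixed and lie in a known interval $[1,R]$, and let signals be independent across rounds and players. Suppose each player, on her own, can be billed truthfully and exactly with bounded payments. We construct a finite-horizon mechanism that only divides the cost, charges truthful players exactly their proportional shares in expectation, and makes truth-telling stochastically dominant for every player and every coalition. Its horizon does not depend on the number of players.

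The billing condition is also necessary. It holds whenever the signal is a random fraction of the consumption with known positive mean, including for continuous distributions. The construction extends to smooth, strictly monotone sharing rules. If the players' signals have unknown correlation, a horizon linear in the number of players suffices and is necessary in the worst case.

## 1 Introduction

A center runs a network and must recover its cost from the players who use it. Each player should pay in proportion to her consumption, which only she knows. In each round the center sees a random signal, typically a part of that consumption. The motivating case is net metering. Rooftop generation hides part of a household's use of the grid, and the cost it avoids falls on other customers [KHNP19].

Wu, Khodabakhsh, Li, Nikolova and Pountourakis [WKL+21] introduced this game and the *flux mechanism*, which fines a player for changing her report. For Bernoulli signals they found the least penalty rate that gives complete truthfulness, for one player and for identical players who share a cost. For other distributions they obtained approximate truthfulness. They closed by asking for mechanisms that handle asymmetric players, that are fair, and that use no penalty.

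The obvious approaches fall short. Proportional shares of estimated consumptions are in general biased, and they give no reason to report truthfully. Side bets on the signals can remove the gain from lying in expectation, but they may require large or negative payments, and they rely on risk neutrality. Proportional shares can be sampled exactly from biased coins [DHKN17], but not with a bounded number of flips.

### 1.1 Our Contribution

We answer the following question.

> When can a center that does nothing but divide the cost obtain complete truthfulness and exactly fair shares?

The answer depends only on a single-player problem. A *$(k,K)$ billing scheme* takes one player's report and $k$ signals, and charges her an amount in $[-K,K]$. The expected charge must equal her consumption if she is truthful and be at least her consumption otherwise. The scheme may use fines, bets and rebates, and needs no budget balance.

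From the cost sharing mechanism we ask much more. It is *penalty-free* if payments are always nonnegative and add up to the cost. It is *exact* if truthful players pay their prescribed shares in expectation. It is *stochastically truthful* if a lie by any coalition makes all other players' payments stochastically smaller, whatever those players report. Truth-telling is then a dominant strategy under every attitude to risk, and no coalition can reduce its total payment.

Consumptions lie in $[1,R]$ throughout. Signals are independent across rounds and, except where stated, across players.

**Main Result 1** (Theorem 4.1) *Suppose every player has a $(k,K)$ billing scheme, and let $0<\varepsilon\le 1/16$. For any number of players, $O(kK^2/\varepsilon^2)$ rounds suffice for a penalty-free, stochastically truthful mechanism that is exact for proportional shares. When all players are truthful, each payment has standard deviation at most $16\varepsilon$ times its mean.*

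The main tool is a *meter* (Theorem 3.1). It turns a report and a bounded number of signals into a reading. A truthful player's reading is the logarithm of her consumption plus noise with one fixed distribution, whatever her signals look like. A lie can only move the reading up. Since the noise is known exactly, its bias can be removed from the sharing rule exactly, and we show that the corrected rule is still positive and monotone.

Our next result says that no weaker hypothesis will do.

**Main Result 2** (Theorem 4.2) *For any signal structure shared by the players, the following are equivalent.*

1. *It has a billing scheme.*
2. *For two risk-neutral players, some mechanism with bounded fines is exact for proportional shares and has truth-telling as a Nash equilibrium.*
3. *For any number of players and any smooth, positive, strictly monotone sharing rule, some finite-horizon mechanism is penalty-free, exact and stochastically truthful.*

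We then determine when billing is possible in several models (Theorem 5.1). The case closest to [WKL+21] is the following.

**Main Result 3** (Theorems 4.1 and 5.1) *Let each player's signal be her consumption times a random fraction in $[0,1]$. The fractions may have arbitrary, different distributions, with known means of at least $\bar\xi>0$. Once $T$ exceeds a constant times $(R/\bar\xi)^2$, Main Result 1 applies with $\varepsilon=O(R/(\bar\xi\sqrt T))$. Moreover, under-reporting raises a player's payment by a factor of at most $e^{4\varepsilon}$, in the sense of stochastic dominance.*

So no large punishment is hidden inside the shares. The price is that a truthful player's payment is random, whereas in the flux mechanism it is not.

**Main Result 4** (Theorems 4.3 and 6.1) *For $k=1$, the horizon in Main Result 1 is optimal up to a constant factor in the worst case over signal structures. If the signals of $n$ players have arbitrary unknown correlation within a round, $n$ times that horizon suffices, and $n-1$ rounds can be necessary.*

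### 1.2 Related Works

Partial verification goes back to Green and Laffont [GL86]. Caragiannis et al. [CESY12] showed that probabilistic verification combined with fines greatly enlarges what can be implemented, and Ball and Kattwinkel [BK25] characterized optimal tests. Meir, Wagner and Ben-Porat [MWB26] trade off audits against bias when punishment is limited. With noisy verification they use scoring rules and accept some bias. Koumpis et al. [KKTZ26] use penalties in energy markets with prosumers.

Bets on correlated signals are the basis of full surplus extraction [CM88, RS88], including with many samples [FHHK21] and under limited liability [DG91]. These results give incentives through monetary transfers and in expectation. We take such a scheme as our input.

Bernoulli factories [KO94] simulate a function of an unknown bias exactly. Dughmi et al. [DHKN17] brought them to mechanism design, and their Bernoulli race samples proportional shares using a random, unbounded number of flips. Our meter uses a fixed number. This is possible because a player names the bias, so the output must be exact at only one point and may err in a safe direction elsewhere.

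Zhang et al. [ZXPS25] study stochastically dominant truthfulness in peer prediction, using averages of binary lotteries. We also begin by rounding payments to coins. Two further ingredients are known. Multiplying independent observations to estimate a square is used in multi-observation elicitation [CFMW17]. The operator $f\mapsto f-\varepsilon^2f''$ removes the bias of Laplace noise, as in Calmon et al. [CDD+25, Theorem 10]. To our knowledge, the meter, the monotonicity of the corrected proportional rule, and the resulting equivalence are new.

## 2 Problem Statement

Fix $R>1$. A *signal structure* consists of a set $\Theta$ of types, a consumption $D(\theta)\in[1,R]$ for each type, and a signal distribution $P_\theta$. Each of $n\ge2$ players has a publicly known structure and a private type $\theta_i$. We write $D_i$ for her consumption. The structures may differ between players, and a type may include an unknown signal distribution. All functions are assumed measurable.

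The game has $T$ rounds, each with overhead cost $C$, and runs as follows.

- Each player $i$ submits a report $b_i$ from her type set. Reports are simultaneous.
- In each round $t$ the center observes $y^i_t\sim P_{\theta_i}$ for each $i$. Until Section 6, all signals are independent.
- The center computes, possibly at random, shares $x_1,\dots,x_n$ that sum to $1$. Player $i$ pays $x_i\cdot TC$.

In [WKL+21] a player sees a signal before she reports and cannot report less than it. Our positive results hold there with one more round: the center discards the first signal, and the restriction only removes deviations.

A mechanism is *bounded* if its shares are uniformly bounded, and *penalty-free* if they are always nonnegative.

A sharing rule $s$ is *regular* if, on a neighborhood of $[1,R]^n$, it is smooth and satisfies $\sum_i s_i=1$, $s_i>0$, and $\partial s_i/\partial D_j<0$ for $j\ne i$. The main example is the proportional rule $s_i=D_i/\sum_jD_j$. A mechanism is *exact* for $s$ if $\mathbb E[x]=s(D_1,\dots,D_n)$ whenever all reports are truthful.

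**Definition 2.1 (Stochastic truthfulness)** *Fix any types, any report profile $b$ and any coalition $U$. Let $b'$ be $b$ with the reports of $U$ replaced by the truth. A mechanism is stochastically truthful if the two outcomes can always be coupled so that*
$$x_i(b)\le x_i(b')\quad\text{for all } i\notin U.$$
*It is strictly so if these inequalities are almost surely strict whenever a member of $U$ misreports her consumption.*

Since shares sum to one, the coalition's total payment is stochastically smallest under truth-telling. Taking $U$ to be everyone but $i$ gives a fairness guarantee. In an exact, stochastically truthful mechanism, a truthful player pays at most her share in expectation, whatever the others do.

**Definition 2.2 (Billing scheme)** *A $(k,K)$ billing scheme is a function $\pi(b,y_1,\dots,y_k)\in[-K,K]$ whose mean $m(b,\theta)=\mathbb E_\theta[\pi(b,\cdot)]$ satisfies*
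$$m(b,\theta)\ge D(\theta),\qquad m(\theta,\theta)=D(\theta)\qquad\text{for all } b,\theta.$$
*It is unbiased if $m(b,\theta)=D(\theta)$ for all $b,\theta$.*

For example, take the flux mechanism with Bernoulli signals and a truthful penalty rate. Charging the average payment of a player who reports the running maximum of $b$ and her signals gives a billing scheme.

## 3 A Truthful Meter

We first consider one player with a $(k,K)$ billing scheme. We explain the construction here and prove its three lemmas in Appendix A.

### 3.1 Basic Components

Fix $\varepsilon>0$, and let $N$ be the least odd integer with $N\ge 7200K^2/\varepsilon^2$. Let $G$ be the CDF of the standard Laplace distribution, which has density $e^{-|v|}/2$.

For a type $\theta$ and a report $b$, write
$$D=D(\theta),\qquad c=D(b),\qquad m=m(b,\theta),\qquad \delta=\frac mc-1.$$
The numbers $D,c,m$ all lie in $[1,K]$. The center knows only $c$.

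From each block of $k$ rounds, the center draws a $\pm1$ coin with conditional mean $(\pi-c)/(2Kc)$. The coins are independent with mean $\tau=\delta/(2K)$, and $|\tau|\le1/2$. They are fair if the player is truthful. The meter uses three groups of $N$ coins.

**The sign component.** This component responds to small lies. Let $M_1,M_2\in\{\pm1\}$ be the majorities of the first two groups, and put
$$\kappa=N2^{1-N}\binom{N-1}{(N-1)/2},\qquad \alpha=\frac{2K}{\varepsilon\kappa}.$$
Draw $S\in\{\pm1\}$ with conditional mean $\alpha M_1+M_1M_2/2$, and let $\mu=\mathbb E[S]$. The first term matches the lie to first order. The second has a nonnegative mean that outweighs the error of the first.

**Lemma 3.1** *We have $\alpha\le1/30$ and $|\mu|\le 8/15$. If $\tau=0$ then $\mu=0$. If $0<|\kappa\tau|\le1$ then $\log(1+\mu)>\delta/\varepsilon$. If $|\kappa\tau|>1$ then $\mu\ge1/5$.*

Let $U_1$ be $S$ times an independent exponential variable of mean $1$. Biasing the sign of a Laplace variable acts much like shifting it.

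**Lemma 3.2** *There is a standard Laplace variable $L_1$, a function of $U_1$, such that*
$$\log(1+\mu)\le U_1-L_1\le-\log(1-\mu).$$

**The estimate component.** The shift in $U_1$ is bounded, so large lies need a second component. Let $\hat\delta$ be $2K$ times the average of the third group. Set
$$Y=\frac{\log(1+|\hat\delta|)}{\varepsilon}+L_0,$$
where $L_0$ is an independent standard Laplace variable. Let $H_\tau$ be the CDF of $Y$ when the coins have mean $\tau$. The center knows $H_0$ and computes $U_2=G^{-1}(H_0(Y))$.

**Lemma 3.3** *There is a standard Laplace variable $L_2$, a function of $Y$, such that*
$$U_2\ge L_2\qquad\text{and}\qquad\left|U_2-L_2-\frac{\log(1+|\delta|)}{\varepsilon}\right|\le0.16.$$
*If $\tau=0$ then $U_2=L_2$.*

The variables $L_1$ and $L_2$ depend on the unknown $\tau$. They appear only in the analysis.

### 3.2 Main Theorem

The *reading* of the meter is
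$$v=\log c+\varepsilon(U_1+U_2).$$

**Theorem 3.1** *The meter uses $3kN$ rounds. For every type and report, there are independent standard Laplace variables $L_1,L_2$ such that*
$$v=\log D+\varepsilon(L_1+L_2)+\Delta,$$
*where the random variable $\Delta$ satisfies the following.*

1. *$\Delta\ge0$ always, and $\Delta=0$ if $b=\theta$.*
2. *$\Delta>0$ if $c\ne D$.*
3. *$\Delta\le\varepsilon+\log(m/D)$ if $c\le D$.*

**Proof:** Take $L_1,L_2$ from Lemmas 3.2 and 3.3. They are independent because they use different rounds and different random draws. Then $\Delta=\log(m/D)+\Gamma$, where
$$\Gamma=\varepsilon(U_1-L_1)+\varepsilon(U_2-L_2)-\log(1+\delta).$$
There are three cases.

- If $\delta=0$, then $U_1=L_1$ and $U_2=L_2$, so $\Gamma=0$.
- If $0<|\kappa\tau|\le1$, then $U_1-L_1>\delta/\varepsilon$ and $U_2\ge L_2$. So $\Gamma>\delta-\log(1+\delta)\ge0$.
- If $|\kappa\tau|>1$, then $U_1-L_1\ge\log1.2>0.18$. So $\Gamma>0.02\varepsilon+\log(1+|\delta|)-\log(1+\delta)>0$.

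Since $m\ge D$, this proves (1). If $c\ne D$, then either $m\ne c$ and $\Gamma>0$, or $m=c>D$. This proves (2).

If $c\le D$, then $\delta\ge0$. The upper bounds in the lemmas give $\Gamma\le\varepsilon(\log(15/7)+0.16)<\varepsilon$, which proves (3). ∎

## 4 A Reduction from Billing to Cost Sharing

The center gives each player her own meter. Let $Z\in\mathbb R^n$ have independent coordinates, each distributed as $\varepsilon(L_1+L_2)$. Truthful readings are distributed as $\log\mathbf D+Z$, where $\mathbf D=(D_1,\dots,D_n)$ and the logarithm is taken coordinatewise.

We need a rule that undoes this noise and still behaves like a sharing rule. The following lemma, proved in Appendix B, provides one.

**Lemma 4.1** *For every regular rule $s$ there are $\varepsilon_0,\Lambda>0$, with $\varepsilon_0\Lambda\le1/4$, such that the following holds. For $0<\varepsilon\le\varepsilon_0$ there is a smooth $\sigma:\mathbb R^n\to\mathbb R^n$ with*

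- *(a) $\sigma_i>0$ and $\sum_i\sigma_i=1$;*
- *(b) $\partial_j\sigma_i<0$ for $j\ne i$;*
- *(c) $\|\nabla\log\sigma_i\|_2\le\Lambda$;*
- *(d) $\mathbb E[\sigma(\log\mathbf D+Z)]=s(\mathbf D)$ for all $\mathbf D\in[1,R]^n$.*

*For the proportional rule one can take $\varepsilon_0=1/16$ and $\Lambda=4$, for all $n$ and $R$.*

The *metered mechanism* outputs $x=\sigma(v_1,\dots,v_n)$, where $v_i$ is the reading of player $i$.

**Theorem 4.1** *Suppose every player has a $(k,K)$ billing scheme. Let $s$ be regular, $0<\varepsilon\le\varepsilon_0$ and $T\ge3kN$. The metered mechanism is penalty-free, exact for $s$, and strictly stochastically truthful. In addition:*

1. *If all players are truthful, the standard deviation of $x_i$ is at most $4\Lambda\varepsilon\, s_i(\mathbf D)$.*
2. *Suppose player $i$ reports $b_i$ with $D(b_i)\le D_i$. Whatever the others report, her payment can be coupled with her truthful payment so that their ratio is at most $(e^\varepsilon m(b_i,\theta_i)/D_i)^\Lambda$. For an unbiased scheme this bound is $e^{\Lambda\varepsilon}$.*

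**Proof:** By Theorem 3.1 and independence across players, the readings are
$$v_j=\log D_j+Z_j+\Delta_j.$$
Property (a) makes the mechanism penalty-free. Property (d) makes it exact, since $\Delta_j=0$ for truthful players.

Fix a coalition $U$. Replacing $v_j$ by $v_j-\Delta_j$ for each $j\in U$ gives readings with exactly the distribution they would have if $U$ were truthful. This is our coupling. By (b), the replacement weakly raises $\sigma_i$ for every $i\notin U$. The rise is strict if some member of $U$ misreports her consumption, by Theorem 3.1(2).

For (2), use the same coupling with $U=\{i\}$. By (c), the ratio of the two payments is at most $e^{\Lambda\Delta_i}$. Now apply Theorem 3.1(3).

For (1), we use the Poincaré inequality for independent standard Laplace variables, $\operatorname{Var}(g)\le4\,\mathbb E\|\nabla g\|_2^2$ [BL97]. Applied to the $2n$ variables that make up $Z$, it gives
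$$\operatorname{Var}(x_i)\le8\varepsilon^2\Lambda^2\,\mathbb E[x_i^2]=8\varepsilon^2\Lambda^2\big(\operatorname{Var}(x_i)+s_i^2\big).$$
Since $8\varepsilon^2\Lambda^2\le1/2$, we get $\operatorname{Var}(x_i)\le16\varepsilon^2\Lambda^2s_i^2$. ∎

The mechanism settles at the end of the game. With a longer horizon, the center can instead divide each round's cost in that round. Choose an integer $a\ge2$ with $as_i>1/n$ on $[1,R]^n$ for all $i$. Apply Theorem 4.1 to the regular rule $(as-1/n)/(a-1)$, and let $T_0$ be its horizon. Split the first $T_0$ rounds equally, and split the next $(a-1)T_0$ rounds by the resulting shares. The totals are exact for $s$ and stochastically truthful.

The reduction has a converse.

**Theorem 4.2** *For a signal structure shared by all players, the following are equivalent.*

1. *It has a $(k,K)$ billing scheme for some finite $k$ and $K$.*
2. *For some $T$, there is a bounded two-player mechanism that is exact for the proportional rule and in which truth-telling is a Nash equilibrium for risk-neutral players at every type profile.*
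3. *For every $n\ge2$ and every regular rule, there is for some $T$ a penalty-free, exact, strictly stochastically truthful mechanism.*

**Proof:** Theorem 4.1 shows that (1) implies (3), and (3) clearly implies (2). Assume (2).

Fix a type of player 2, with consumption $D_0$. The center can simulate her truthful report and her signals. Let $h(d)=d/(d+D_0)$. Let $X$ be the share of player 1 when she has type $\theta$ and reports $b$, and let $\nu=\mathbb E[X]$. By assumption $\nu\ge h(D(\theta))$, with equality if $b=\theta$.

Let $f=h^{-1}$ on $I=[h(1),h(R)]$, let $A=\max_I f''/2>0$, and let $\nu_b=h(D(b))$. The parabola
$$q(w)=D(b)+f'(\nu_b)(w-\nu_b)+A(w-\nu_b)^2$$
is at least $f$ on $I$ and is increasing for $w\ge\nu_b$. Using $2T$ rounds, draw two independent copies $X,X'$ and charge
$$D(b)+f'(\nu_b)(X-\nu_b)+A(X-\nu_b)(X'-\nu_b),$$
averaged over the center's randomness. This charge is uniformly bounded and has mean $q(\nu)$.

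If $b=\theta$, the mean is $D(\theta)$. If $\nu\in I$, it is at least $f(\nu)\ge D(\theta)$. Otherwise $\nu>h(R)$, and it is at least $q(h(R))\ge R$. So the charge is a billing scheme. ∎

For lower bounds we use the *coin structure*. Here $K\ge4$, the type is $D\in[1,2]$, and the signal $y\in\{0,1\}$ equals $1$ with probability $1/2+D/(2K)$. Note that $y\le D$, and that $\pi=K(2y-1)$ is an unbiased $(1,K)$ billing scheme.

**Theorem 4.3** *In the coin structure, consider a mechanism as in Theorem 4.2(2). Suppose that at the truthful profile $(1,1)$, the standard deviation of $x_1$ is at most $\varepsilon$ times its mean. Then $T\ge3K^2/(16\varepsilon^2)$.*

**Proof:** Let player 2 be truthful with consumption $1$. Let $\phi(d)$ be the expected share of player 1 when she has consumption $d$ and reports $1$. Then $\phi$ is a polynomial, $\phi(1)=1/2$, and $\phi(d)\ge d/(d+1)$ on $[1,2]$. Hence $\phi'(1)\ge1/4$.

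One signal has Fisher information at most $4/(3K^2)$ about $d$. The Cramér–Rao inequality gives
$$\frac1{16}\le\phi'(1)^2\le\frac{\varepsilon^2}4\cdot\frac{4T}{3K^2}.\qquad∎$$

A share in $[0,1]$ with mean $1/2$ meets the hypothesis with $\varepsilon=1$. So removing payments of size $K$ takes $\Omega(K^2)$ rounds here, however much risk is allowed.

The coin structure also explains two features of our results. Reports are needed: a mechanism that ignores them has polynomial expected shares, so it is not exact for the proportional rule. Some smoothness of $s$ is needed as well. A polynomial must touch $s_1$ from above at each value of $D_1$, so $s_1$ cannot have a convex kink in $D_1$ at an interior point.

## 5 Arbitrary Distributions

By Theorem 4.2, it remains to decide which structures have billing schemes. The next theorem, proved in Appendix C, treats three models.

**Theorem 5.1**

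1. *(Known mean.) Suppose signals are uniformly bounded real numbers with $\mathbb E_\theta[y]=g(D(\theta))$. Suppose $g$ is convex on a neighborhood of $[1,R]$ and has positive right derivative at $1$. Then there is a one-round billing scheme, which is unbiased if $g$ is affine.*
2. *(Unknown distribution.) Fix a random variable $\xi_0\in[0,1]$. Let a type be a consumption $D\in[1,R]$ together with any distribution of $\xi\in[0,1]$ that stochastically dominates $\xi_0$, and let $y=D\xi$. A billing scheme exists if and only if, for some $\gamma>0$,*
$$\Pr[\xi_0>\beta]\ge\gamma(1-\beta)\quad\text{for all }\beta\in[0,1).$$
3. *(Finitely many signals.) View each $P_\theta$ as a vector. A billing scheme exists if and only if there are $A<\infty$ and vectors $g_b$ with $\|g_b\|_2\le A$ such that*
$$D(\theta)\le D(b)+\langle g_b,P_\theta-P_b\rangle+A\|P_\theta-P_b\|_2^2\quad\text{for all } b,\theta.$$

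**Example 5.1** Let $y=D\xi$, where $\xi\in[0,1]$ has known mean at least $\bar\xi>0$. Then $\pi=y/\mathbb E[\xi]$ is an unbiased $(1,R/\bar\xi)$ scheme, and Theorem 4.1 gives Main Result 3. Part (1) also covers $y=\max\{D-X,0\}$, where the solar output $X\ge0$ has a known distribution and $\Pr[X\le1]>0$. Part (2) covers $Ber(p)$ signals when only a positive lower bound on $p$ is known.

**Example 5.2** The reduction does not need consumption to be estimable. Let one type have $D=2$ and uniform signals on $[0,1]$. For each nonempty finite $B\subset[0,1]$, let a type have $D=1$ and uniform signals on $B$. No fixed number of signals distinguishes the first type from all the others. Yet there is a billing scheme: charge $2$, less a rebate of $1$ if the player reports a set $B$ and the signal lies in $B$.

## 6 Extension: Correlated Signals

Neighbors share the same weather. We now let the signals within a round have any joint distribution with the given marginals. Rounds remain independent and identically distributed. The center does not know the joint distribution, so exactness and stochastic truthfulness must hold for all of them.

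**Theorem 6.1** *Under unknown correlation, Theorem 4.1 holds with $T\ge3nkN$. Conversely, in the coin structure, every bounded, stochastically truthful mechanism that is exact for the proportional rule has $T\ge n-1$.*

**Proof:** For the first claim, run the $n$ meters on disjoint sets of rounds. Their readings are then independent.

For the second, let player 1 be truthful with consumption $1$. Let the others have consumptions $d_j\in J=[1,1+1/n]$, and put $d_1=1$. Generate each round as follows. Choose $j$ uniformly from all $n$ players. Draw her signal as if her consumption were $1+n(d_j-1)$, and draw all other signals independently as if the consumptions were $1$. This joint distribution has the correct marginals and is affine in $d=(d_2,\dots,d_n)$.

Let $F(b,d)$ be the expected share of player 1 when the others report $b=(b_2,\dots,b_n)\in J^{n-1}$. It is a polynomial in $d$ of total degree at most $T$, whose coefficients are bounded functions of $b$. By stochastic truthfulness, $b_j=d_j$ maximizes $F$ over $b_j$, whatever the other arguments are. Define
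$$\mathcal D_jF=F\big|_{b_j=d_j=1+1/n}-F\big|_{b_j=d_j=1},\qquad \mathcal I_jF=\int_J\frac{\partial F}{\partial d_j}\Big|_{b_j=d_j=t}\,dt.$$

We use the envelope theorem [MS02, Theorem 2]. If an objective is differentiable in a parameter with uniformly bounded derivative, its maximum changes by the integral of that derivative along any selection of maximizers. Thus $\mathcal D_jF=\mathcal I_jF$ for each $j\ge2$. Since $\mathcal D_j$ commutes with $\mathcal I_l$ for $l\ne j$,
$$\mathcal D_2\cdots\mathcal D_nF=\mathcal I_n\cdots\mathcal I_2F.$$

Each $\mathcal I_j$ lowers the total degree in the remaining variables by at least one. So the right side is zero if $T<n-1$. By exactness, the left side is a mixed difference of $1/(1+\sum_{j\ge2}d_j)$. It equals
$$\int_{J^{n-1}}\frac{(-1)^{n-1}(n-1)!}{(1+\sum_{j\ge2}d_j)^n}\,\mathrm d d_2\cdots\mathrm d d_n\ne0.$$
Hence $T\ge n-1$. ∎

## 7 Conclusion and Open Problems

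Exact, truthful cost sharing without penalties is possible precisely when a single player can be billed with bounded payments. A longer game replaces the fines. With independent signals and proportional shares, the length needed does not grow with the population.

Our constants are far too large for monthly billing, and we have not tried to optimize them. It would be useful to find the best horizon for each signal structure. Under unknown correlation, we do not know whether a weaker notion of truthfulness permits a horizon independent of $n$ for every structure with a billing scheme. Finally, our types are fixed, and it is open how much exactness survives when consumption drifts.

# Appendix: Deferred Proofs

## A Proofs for Section 3

### A.1 Proof for Lemma 3.1

Write $N=2j+1$. The standard bounds
$$\frac1{2\sqrt j}\le4^{-j}\binom{2j}{j}\le\frac1{\sqrt{2j+1}}$$
give $\sqrt{N/2}\le\kappa\le\sqrt N$. Hence $\alpha\le2\sqrt2K/(\varepsilon\sqrt N)\le1/30$, and $S$ is well defined.

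Let $u=\mathbb E[M_1]$. Since $M_1$ and $M_2$ are independent, $\mu=\alpha u+u^2/2$. So $|\mu|\le8/15$, and $\mu=0$ when $\tau=0$.

A coin is pivotal when the other $2j$ coins are tied. Therefore $du/d\tau=\kappa(1-\tau^2)^j$, which lies between $\kappa(1-\kappa^2\tau^2)$ and $\kappa$. With $z=\kappa\tau$, integration gives $|u-z|\le|z|^3/3$. As $u$ is odd and increasing in $\tau$, it follows that $|u|\ge\frac23\min\{|z|,1\}$.

If $0<|z|\le1$, then
$$\mu\ge\alpha z-\frac\alpha3z^2+\frac29z^2>\alpha z+\alpha^2z^2\ge e^{\alpha z}-1.$$
Since $\alpha z=\delta/\varepsilon$, this gives $\log(1+\mu)>\delta/\varepsilon$.

If $|z|>1$, then $\mu\ge|u|(|u|/2-\alpha)\ge\frac23(\frac13-\frac1{30})=\frac15$. ∎

### A.2 Proof for Lemma 3.2

The CDF of $U_1$ is
$$Q(v)=\begin{cases}(1-\mu)e^v/2,&v\le0,\\ 1-(1+\mu)e^{-v}/2,&v\ge0.\end{cases}$$
It is continuous, so $L_1=G^{-1}(Q(U_1))$ is standard Laplace. Let $a=\log(1+\mu)$. We claim that $Q(v)\le G(v-a)$ for all $v$.

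- For $v\ge0$, we have $1-Q(v)=e^{a-v}/2\ge1-G(v-a)$, because $1-G(w)\le e^{-w}/2$ for all real $w$.
- For $v\le\min\{0,a\}$, we have $G(v-a)=e^v/(2(1+\mu))\ge(1-\mu)e^v/2$.
- If $a<0$, then $Q(v)-G(v-a)$ is convex on $[a,0]$. It is nonpositive at both endpoints by the previous two cases.

The claim gives $L_1\le U_1-\log(1+\mu)$. The variable $-U_1$ has the same form with $-\mu$ in place of $\mu$. Applying the claim to it gives $Q(v)\ge G(v+\log(1-\mu))$, and so $L_1\ge U_1+\log(1-\mu)$. ∎

### A.3 Proof for Lemma 3.3

The CDF $H_\tau$ is continuous, so $L_2=G^{-1}(H_\tau(Y))$ is standard Laplace. It equals $U_2$ if $\tau=0$.

Consider the absolute value $w$ of the sum of the $N$ coins. Its likelihood ratio, for mean $\tau$ against mean $0$, is
$$(1-\tau^2)^{N/2}\cosh(w\operatorname{artanh}\tau).$$
This is nondecreasing in $w$, so $|\hat\delta|$ is stochastically smallest when $\tau=0$. Hence $H_\tau\le H_0$ and $U_2\ge L_2$.

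Let $\ell=\log(1+|\delta|)/\varepsilon$, and write $Y=\ell+\zeta+L_0$. Let $V=\sqrt N(\hat\delta-\delta)/(2K)$. Then
$$|\zeta|\le\frac{|\hat\delta-\delta|}\varepsilon\le\frac{|V|}{30}.$$
Hoeffding's lemma gives $\mathbb E[e^{\pm V}]\le\sqrt e$. By Jensen's inequality,
$$\mathbb E[e^{|\zeta|}]\le(2\sqrt e)^{1/30}\le e^{0.04}\qquad\text{and}\qquad\mathbb E[e^{-|\zeta|}]\ge e^{-0.04}.$$

Now $H_\tau(v)=\mathbb E[G(v-\ell-\zeta)]$, and both $\log G$ and $\log(1-G)$ are $1$-Lipschitz. So the ratios
$$\frac{H_\tau(v)}{G(v-\ell)}\qquad\text{and}\qquad\frac{1-H_\tau(v)}{1-G(v-\ell)}$$
lie in $[e^{-0.04},e^{0.04}]$. The derivative of $G^{-1}$ at $p$ is $1/\min\{p,1-p\}\le1/p+1/(1-p)$. Integrating this bound gives
$$|G^{-1}(H_\tau(v))-(v-\ell)|\le0.08\quad\text{for all } v.$$
The case $\tau=0$ gives $|G^{-1}(H_0(v))-v|\le0.08$. Put $v=Y$ and combine the two bounds. ∎

## B Proof for Lemma 4.1

Let $L$ be standard Laplace. If $f$ has two continuous derivatives and $f,f',f''$ are bounded, integration by parts gives
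$$\mathbb E[(f-\varepsilon^2f'')(v+\varepsilon L)]=f(v).$$
In each case below we choose a smooth $f:\mathbb R^n\to\mathbb R^n$ with bounded derivatives, $\sum_if_i=1$, and $f(\log\mathbf D)=s(\mathbf D)$ on $[1,R]^n$. We then set
$$\sigma=\prod_{j=1}^n(1-\varepsilon^2\partial_j^2)^2f.$$
Applying the identity twice in each coordinate proves (d). The operator fixes constants, so $\sum_i\sigma_i=1$. It remains to prove positivity, (b) and (c).

**The proportional rule.** Put $w_j=e^{v_j}$, $W=\sum_jw_j$ and $f_i=w_i/W$. With $a_j=tw_j$,
$$f_i=\int_0^\infty a_i\prod_je^{-a_j}\,\frac{dt}t.$$
Under the integral, $\partial_j$ acts as $a_j\,d/da_j$. The operator $(1-\varepsilon^2(a\,d/da)^2)^2$ sends $e^{-a}$ to $p(a)e^{-a}$, where
$$p(a)=1-2\varepsilon^2(a^2-a)+\varepsilon^4(a^4-6a^3+7a^2-a).$$
Also, $-a\,d/da$ sends $p(a)e^{-a}$ to $a\,q(a)e^{-a}$, where
$$q=p-p'=q_0+(6\varepsilon^2-15\varepsilon^4)a+(25\varepsilon^4-2\varepsilon^2)a^2-10\varepsilon^4a^3+\varepsilon^4a^4$$
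and $q_0=(1-\varepsilon^2)^2$. These operators commute, and $ae^{-a}=-(a\,d/da)e^{-a}$. So for $j\ne i$,
$$\sigma_i=w_i\int_0^\infty q(a_i)\prod_{l\ne i}p(a_l)\,e^{-tW}dt,$$
$$-\partial_j\sigma_i=w_iw_j\int_0^\infty t\,q(a_i)q(a_j)\prod_{l\ne i,j}p(a_l)\,e^{-tW}dt.$$

Let $\varepsilon\le1/16$. Both $p$ and $q/q_0$ have constant term $1$. Their coefficients of degree $1,2,3,4$ have absolute value at most $7\varepsilon^2$, $3\varepsilon^2$, $11\varepsilon^4$ and $2\varepsilon^4$. These are below the corresponding coefficients of $e^{a/4}$, namely $1/4$, $1/32$, $1/384$ and $1/6144$.

Hence any product of one factor $p(a_l)$ or $q(a_l)/q_0$ for each $l$ differs from $1$ by at most $\prod_le^{a_l/4}-1=e^{tW/4}-1$. This is where the dependence on $n$ disappears. Since
$$\int_0^\infty(e^{tW/4}-1)e^{-tW}dt=\frac1{3W},\qquad\int_0^\infty t(e^{tW/4}-1)e^{-tW}dt=\frac7{9W^2},$$
we obtain
$$\frac23\le\frac{\sigma_i}{q_0f_i}\le\frac43,\qquad\frac29\le\frac{-\partial_j\sigma_i}{q_0^2f_if_j}\le\frac{16}9.$$
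This proves positivity and (b). It also gives $|\partial_j\log\sigma_i|\le\frac83f_j$ for $j\ne i$. From $\partial_i\sigma_i=-\sum_{j\ne i}\partial_i\sigma_j$ we get $|\partial_i\log\sigma_i|\le\frac83$. Thus $\|\nabla\log\sigma_i\|_2^2\le2(8/3)^2<16$, which is (c).

**A general regular rule.** Choose $\lambda>0$ so that $[e^{-\lambda},Re^\lambda]^n$ lies in the neighborhood where $s$ is regular. Choose a smooth $\chi:\mathbb R\to(-\lambda,\log R+\lambda)$ such that $\chi'>0$, $\chi(v)=v$ on $[0,\log R]$, and $\chi'(v)$ is a constant multiple of $e^{-|v|}$ for large $|v|$. Every higher derivative of $\chi$ is then bounded by a constant times $\chi'$. Put
$$f(v)=s(e^{\chi(v_1)},\dots,e^{\chi(v_n)}).$$

By compactness, there is $c_0>0$ with $f_i\ge c_0$ and $-\partial_jf_i\ge c_0\chi'(v_j)$ for $j\ne i$. By the chain rule, each derivative of $f_i$ is bounded, and each derivative of $\partial_jf_i$ is bounded by a constant times $\chi'(v_j)$. Therefore, uniformly in $v$ and for all $i,j$,
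$$|\sigma_i-f_i|=O(\varepsilon^2),\qquad|\partial_j\sigma_i-\partial_jf_i|=O(\varepsilon^2)\,\chi'(v_j).$$
For small $\varepsilon$ this gives $\sigma_i\ge c_0/2$, property (b), and a uniform bound on $\nabla\sigma_i$. Property (c) follows. Finally, decrease $\varepsilon_0$ so that $\varepsilon_0\Lambda\le1/4$. ∎

## C Proof for Theorem 5.1

Write $c=D(b)$ and $D=D(\theta)$.

**(1)** Let $g'$ be the right derivative, and set
$$\pi=c+\frac{y-g(c)}{g'(c)}.$$
This is bounded because $g'(c)\ge g'(1)>0$. By convexity, its mean $c+(g(D)-g(c))/g'(c)$ is at least $D$. Equality holds if $c=D$ or if $g$ is affine.

**(2)** Suppose the condition holds, and set $\pi=c+(R/\gamma)\mathbf 1\{y>c\}$. If $c\ge D$, then $\pi=c$. If $c<D$, its mean is at least $c+R(1-c/D)\ge D$. So $\pi$ is a billing scheme.

Conversely, suppose a $(k,K)$ scheme exists, and fix $\beta\in[1/R,1)$. Let $\theta$ have consumption $R$ and fraction $\xi_0$. Let $b$ have consumption $\beta R$ and fraction $\min\{\xi_0/\beta,1\}$, which dominates $\xi_0$. Their signals can be coupled to agree unless $\xi_0>\beta$. Hence
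$$(1-\beta)R\le m(b,\theta)-m(b,b)\le2Kk\Pr[\xi_0>\beta].$$
For $\beta<1/R$, use $\Pr[\xi_0>\beta]\ge\Pr[\xi_0>1/R]>0$.

**(3)** Suppose the inequality holds. Let $e_y$ be the unit vector of the signal $y$, and set
$$\pi=D(b)+\langle g_b,e_{y_1}-P_b\rangle+A\langle e_{y_1}-P_b,\,e_{y_2}-P_b\rangle.$$
This is bounded, and its mean is the right side of the inequality. So it is a two-round billing scheme.

Conversely, for a $(k,K)$ scheme, the expected charge under report $b$ is a polynomial of degree at most $k$ in the signal distribution. Its coefficients are bounded by a constant independent of $b$, and so are its first two derivatives on the simplex. It equals $D(b)$ at $P_b$ and is at least $D(\theta)$ at $P_\theta$. Taylor expansion at $P_b$ gives the inequality. ∎
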